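# Effective Resistance Determines the Robustness and Sample Complexity of Optimization-Based Policies in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization solution functions, such as model predictive control (MPC) laws, are attractive policies for offline reinforcement learning (RL) because errors in remote parameters seem to matter little. The existing guarantee rests on a local sensitivity property, and its sample complexity grows exponentially with the planning horizon. We give a global theory for strongly convex programs with bounded multipliers whose stages are coupled along an arbitrary graph. The largest effect that a set of stages can have on the critic is proportional, up to absolute constants, to its effective conductance to the deciding stage. For the actor it is proportional to the square root. The same quantity determines the metric entropy of both classes and the minimax rate of offline RL on every graph, up to a logarithmic factor. For MPC with horizon $T$ and $n$ samples, the rate is $\tilde\Theta(\min\{\sqrt{T/n},\,n^{-1/3}\})$, uniformly in the number of constraints and the state dimension. On growing networks, learning at a rate independent of their size is possible if and only if the random walk on the limiting graph is recurrent.

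## I. Introduction

Offline RL learns a policy from a fixed log of transitions. In control applications, a natural policy is the solution function of a parameterized optimization problem, for example an MPC with learned prices. Such a policy respects constraints and can use forecasts. However, it has parameters at every stage of the plan, so a long horizon or a large network brings many unknowns.

Khattar and Jin [1] proposed the implicit actor-critic (iAC) framework for these policies. The actor is the solution function, and the critic is a monotone function of the optimal value. They argue that exponentially decaying sensitivity (EDS) [2] makes remote parameters unimportant. Their performance bound has two terms. The first is proportional to the parameter error, which is assumed small enough for local EDS and is not shown to vanish. The second is of order $(C_{\mathcal F,\Pi}/n)^{1/3}$, where $C_{\mathcal F,\Pi}$ counts critical regions and is in general exponential in $T$. We therefore ask *how much remote parameters can matter over the whole parameter space, and how many samples are needed as a result.*

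The answer is given by an electrical network. Compare the solutions of two programs, and on each edge multiply the change in the plan by the change in the multiplier. These products form a flow, which strong convexity dissipates. When multipliers are bounded, a flow of size $j$ requires a change of order $j$ in the plan and so dissipates order $j^2$, as in a resistor.

*Contributions.* First, we prove a global sensitivity bound in terms of effective conductance and show that it is sharp for every graph and every perturbed set (Theorem III.1). It needs no smoothness, no linear independence constraint qualification (LICQ), and no closeness to an optimal parameter. Second, we determine the statistical complexity of the actor and the critic (Theorem IV.1). Third, we give an offline RL guarantee and a matching lower bound (Theorems IV.2 and IV.3). These yield a horizon-free rate for constrained MPC and a recurrence criterion for networks (Corollary 1).

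### A. Related Work

EDS is known locally under second-order sufficiency and uniform LICQ or controllability [2]–[4], and globally for unconstrained linear systems [5]. Recent work treats nonlinear networks around the zero solution [6]. These results measure decay by graph distance. Closest to our viewpoint are Rebeschini and Tatikonda [7], who express the sensitivity of smooth network flow problems through graph Laplacians. We show that flow problems are the worst case among all the convex programs considered here.

The covering numbers used in [1] come from [8]. Polynomial complexity bounds are known for some learned linear programs [9], but they also grow with the size of the program. We know of no earlier size-independent bound of this generality for constrained MPC policies.

Several of our tools are classical. Lemma 1 is a discrete Caccioppoli inequality. Such cutoff arguments link recurrence to Liouville theorems [10] and to the Mermin–Wagner theorem [11], and related energy arguments appear in turnpike theory [12]. The learning algorithm combines Bellman-consistent pessimism [13] with test functions [14]. Embedding a code in a convex program follows an idea of Feldman [15].

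*Notation.* We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. Covers are taken in the supremum norm and consist of members of the class. The letter $C$ denotes absolute constants, and tildes hide logarithms. Measurability is assumed throughout.

*Paper organization.* Section II gives preliminaries. Section III presents the model and the sensitivity theorem. Section IV gives the statistical results, Section V works out examples, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Markov decision process and offline RL

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with a known initial distribution $\rho$. A policy $\pi$ has return $J(\pi)$, Q-function $Q^\pi$, and normalized discounted state-action distribution $d^\pi$. Its Bellman operator is
$$(\mathcal T^\pi f)(s,a)=r(s,a)+\gamma\,\mathbb E[f(s',\pi(s'))\mid s,a].$$
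The optimal return and Q-function are $J^*$ and $Q^*$.

The dataset $\mathcal D$ has $n$ independent tuples $(s,a,r,s')$. In each, $(s,a)\sim\mu$, the observed reward lies in $[-1,1]$ and has mean $r(s,a)$, and $s'\sim P(\cdot\mid s,a)$. Empirical means and $L_2$ norms are written $\mathbb E_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$.

### B. Effective conductance

Let $G=(V,E)$ be a finite connected graph with a root $o$. For $\chi:V\to\mathbb R$ and an edge $e=uv$, put
$$|\nabla\chi|_e=|\chi_u-\chi_v|,\qquad \bar\chi_e=\tfrac12(\chi_u+\chi_v),\qquad \mathcal E(\chi)=\sum_e|\nabla\chi|_e^2 .$$
The *capacity*, or effective conductance, of $B\subseteq V\setminus\{o\}$ is
$$\operatorname{Cap}(B)=\min\{\mathcal E(\chi):\ \chi_o=1,\ \chi=0\text{ on }B\}.$$
It is the reciprocal of the resistance between $o$ and $B$ when every edge is a unit resistor, and $\operatorname{Cap}(\emptyset)=0$. The minimizer is the *equilibrium potential*. It takes values in $[0,1]$, is harmonic outside $B\cup\{o\}$, and satisfies $\sum_{ou\in E}(1-\chi_u)=\operatorname{Cap}(B)$ [16, Ch. 2].

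**Definition 1 (Capacity profile).** For $\beta>0$,
$$\mathsf N(\beta)=\min\{|U|:\ o\in U\subseteq V,\ \operatorname{Cap}(V\setminus U)\le\beta\}.$$

Thus $\mathsf N(\beta)$ counts the nodes that must be kept so that all the others together have conductance at most $\beta$. On the path $0,1,\dots,T$ rooted at $0$, it equals $\min\{T+1,\lceil1/\beta\rceil\}$.

## III. Implicit Actor-Critic on a Graph

### A. Actor optimization model

Each edge $e$ carries a planning variable $x_e$ of any finite dimension. Let $x_v=(x_e)_{e\ni v}$. Node $v$ has a parameter $\zeta_v\in[-1,1]^d$ and a closed convex cost $c_v(x_v;s,\zeta_v)$. Constraints are encoded by the value $+\infty$, and variables private to a node have been minimized out. The root cost also depends on the action $a$. With $\theta=(\zeta_v)_{v\in V}\in\Theta=[-1,1]^{d|V|}$, define
$$\phi(s,a;\theta)=-\min_x\sum_{v\in V}c_v(x_v),\qquad \pi_\theta(s)\in\arg\max_{a\in\mathcal A}\phi(s,a;\theta). \tag{1}$$
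We assume that the maximum is attained. The actor class is $\Pi=\{\pi_\theta:\theta\in\Theta\}$.

The MPC actor of [1] is the case of a path. Node $t$ is stage $t$, the edges carry the planned states, and $c_t$ is the least stage cost of moving between two planned states. Parameters may enter costs, constraints and dynamics. The state $s$ may enter every node, so it can include forecasts.

**Assumption 1.** Each $c_v$ is $\alpha$-strongly convex in $x_v$.

For MPC it suffices that each stage cost remains convex after subtracting $\alpha$ times the squared norm of its state. Half of that quadratic can then be assigned to the preceding stage.

**Assumption 2.** For every $(s,a,\theta)$, problem (1) has a minimizer $x$ and multipliers $p_v=(p_{v,e})_{e\ni v}\in\partial c_v(x_v)$ such that $p_{u,e}=-p_{v,e}$ and $\|p_{v,e}\|\le L$ on every edge $e=uv$.

We write $\kappa=L^2/\alpha$. Some bound on multipliers is necessary, since a rigid chain with a hard terminal constraint transmits a change in that constraint without any decay. The bound follows from uniform strict feasibility.

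**Proposition 1.** *Suppose that for every $(s,a,\theta)$ there is a plan $\bar x$ such that each $c_v$ has the following properties:*

- *It is finite when $\max_{e\ni v}\|x_e-\bar x_e\|\le r_0$.*
- *It is infinite when that maximum exceeds $D$.*
- *It varies by at most $M$ on its domain.*

*Then Assumption 2 holds with*
$$L=\frac M{r_0}\max_{u\in V}\sum_{v\in V}\Big(\frac D{D+r_0}\Big)^{\operatorname{dist}(u,v)} .$$
*On any connected subgraph of $\mathbb Z^q$, this is at most $(M/r_0)(1+2D/r_0)^q$.*

Proposition 1 covers MPC with bounded costs and constraint sets, uniformly controllable linear dynamics, and a feasible plan that keeps a fixed margin from the inequality constraints. For this, take the nodes to be blocks of stages longer than the controllability index. Any number of constraints may be active at the optimum.

**Assumption 3.** $|\phi(s,a;\theta)-\phi(s,a;\theta')|\le L_\zeta\sum_v\|\zeta_v-\zeta_v'\|_\infty$.

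The constant $L_\zeta$ will appear only inside logarithms in the statistical bounds. The next assumption is used only where stated.

**Assumption 4.** $\mathcal A$ is convex, and $\phi(s,\cdot\,;\theta)$ is $\alpha$-strongly concave and $L_a$-Lipschitz.

### B. Critic for Q-function approximation

Remote stages add a large offset to $\phi$ that is irrelevant to the decision. To remove it, fix a reference map $s\mapsto(s^\circ,a^\circ)$ such that $s$ and $s^\circ$ give the same costs at all nodes other than $o$. The choice $s^\circ=s$ is always allowed. The *relative value* is
$$\bar\phi_\theta(s,a)=\phi(s,a;\theta)-\phi(s^\circ,a^\circ;\theta).$$
The critic class is $\mathcal F=\{\psi\circ\bar\phi_\theta:\psi\in\Psi,\ \theta\in\Theta\}$, where $\Psi$ is a class of nondecreasing $1$-Lipschitz warps $\mathbb R\to[-1,1]$. If the state enters only the root, one fixed reference pair suffices. The subtraction is then a constant, which the bias of the warp in [1] absorbs.

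Let $H_\Psi(\epsilon)$ be the log-covering number of $\Psi$ on the range of the relative values. If this range is bounded, then $H_\Psi(\epsilon)=O(1/\epsilon)$ for every such class, and $H_\Psi(\epsilon)=O(\log(1/\epsilon))$ for clipped affine warps.

### C. Global robustness of the actor and the critic

**Theorem III.1.** *Let Assumptions 1 and 2 hold, and let $\theta,\theta'$ agree outside $B\subseteq V\setminus\{o\}$. Then*
$$\|\bar\phi_\theta-\bar\phi_{\theta'}\|_\infty\le48\,\kappa\operatorname{Cap}(B). \tag{2}$$
*If Assumption 4 also holds, then*
$$\sup_s\|\pi_\theta(s)-\pi_{\theta'}(s)\|\le7\,\frac L\alpha\sqrt{\operatorname{Cap}(B)}. \tag{3}$$
*Conversely, for every $G$ and $B$, some quadratic network flow problem satisfying these assumptions attains (2) and (3) with $48$ and $7$ replaced by $1/4$ and $1/\sqrt8$.*

For MPC, arbitrary errors in all stages from $t$ onward change the critic by $O(1/t)$ and the action by $O(t^{-1/2})$. Neither rate can be improved. Global exponential decay is therefore false under these assumptions, but the polynomial decay that replaces it is enough for horizon-free learning.

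## IV. Theoretical Analysis

### A. Statistical complexity

For $\epsilon>0$, define
$$H(\epsilon)=d\,m\log\Big(1+\frac{4L_\zeta m}{\epsilon}\Big),\qquad m=\mathsf N\Big(\frac{\epsilon}{96\kappa}\Big).$$

**Theorem IV.1.** *(i) Under Assumptions 1–3, there is a set $\Theta_\epsilon\subseteq\Theta$ with $\log|\Theta_\epsilon|\le H(\epsilon)$ whose relative values form an $\epsilon$-cover of $\{\bar\phi_\theta\}$. If Assumption 4 also holds, its actors form a $\sqrt{2\epsilon/\alpha}$-cover of $\Pi$.*

*(ii) For all $G,d,\alpha,L,\epsilon$, there is a quadratic program satisfying Assumptions 1–4, with $L_\zeta\le8\epsilon$, $L_a^2\le4\alpha\epsilon$, and $\mathcal A=[-A,A]$ for $A=\sqrt{\epsilon/\alpha}$, that has the following property. There are*
$$k\ge \frac d{180}\,\mathsf N\Big(\frac{2048\,\epsilon}\kappa\Big)$$
*states $1,\dots,k$ such that, for every $b\in\{\pm1\}^k$, some $\theta^b\in\Theta$ gives*
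$$\bar\phi_{\theta^b}(i,a)=\alpha\big(b_iAa-\tfrac12a^2\big),\qquad\pi_{\theta^b}(i)=b_iA\qquad(i\in[k]). \tag{4}$$

By (4), the relative values shatter $k$ points with margin $\epsilon$, and the actors shatter $k$ points with margin $\sqrt{\epsilon/\alpha}$. At these scales, the effective number of parameters is thus $d\,\mathsf N(\Theta(\epsilon/\kappa))$ rather than $d|V|$.

### B. Performance guarantee

**Assumption 5.** For all $\pi\in\Pi$ and $f\in\mathcal F$, the functions $Q^*$, $Q^\pi$ and $\mathcal T^\pi f$ lie within $\epsilon_{\mathcal F}$ of a member of $\mathcal F$ in the supremum norm.

The condition on $\mathcal T^\pi f$ is approximate completeness. It is also required by the analysis in [17] on which [1] relies, and realizability alone does not suffice for general function classes [18]. As in [1] and [13], we measure coverage by
$$\mathcal C(\pi)=\sup_{f\in\mathcal F}\frac{\|f-\mathcal T^\pi f\|^2_{d^\pi}}{\|f-\mathcal T^\pi f\|^2_\mu},$$
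with $0/0=0$.

*Algorithm.* Fix $\epsilon\ge\epsilon_{\mathcal F}$, a threshold $\tau$, and a search class $\Pi_0\subseteq\Pi$.

1. Form $\mathcal F_\epsilon$ by composing a minimal $\epsilon$-cover of $\Psi$ with $\{\bar\phi_\theta:\theta\in\Theta_\epsilon\}$. Let $\mathcal W=\mathcal F_\epsilon-\mathcal F_\epsilon$.
2. Accept $f\in\mathcal F_\epsilon$ for $\pi$ if, for all $w\in\mathcal W$,
$$\mathbb E_{\mathcal D}\big[w(s,a)\big(f(s,a)-r-\gamma f(s',\pi(s'))\big)\big]\le\tau\|w\|_{\mathcal D}. \tag{5}$$
3. Let $\underline J(\pi)$ be the minimum of $\mathbb E_{s\sim\rho}f(s,\pi(s))$ over accepted $f$. Return $\hat\pi\in\Pi_0$ that maximizes $\underline J$ to within $\epsilon$.

**Theorem IV.2.** *Let Assumptions 1–3 and 5 hold, let $C^*\ge1$, and put*
$$\Gamma=\epsilon+\sqrt{\frac{H(\epsilon)+H_\Psi(\epsilon)+\log(2/\delta)}n}.$$
*Each of the following holds with probability at least $1-\delta$.*

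*(a) Suppose $\mathcal C(\pi)\le C^*$ for every $\pi\in\Pi$ with $J(\pi)\ge J^*-6\epsilon/(1-\gamma)$. With $\Pi_0=\{\pi_\theta:\theta\in\Theta_\epsilon\}$ and $\tau=C\Gamma$,*
$$J^*-J(\hat\pi)\le\frac{C\sqrt{C^*}}{1-\gamma}\,\Gamma .$$

*(b) Suppose Assumption 4 holds, and let*
$$I_n=\inf_{0<u_0\le2}\Big\{u_0+\frac1{\sqrt n}\int_{u_0}^2\sqrt{H\big(\alpha u^2/(2L_a^2)\big)}\,du\Big\}.$$
*With $\Pi_0=\Pi$ and $\tau=C(\Gamma+I_n)$, every $\pi\in\Pi$ with $\mathcal C(\pi)\le C^*$ satisfies*
$$J(\pi)-J(\hat\pi)\le\frac{C\sqrt{C^*}}{1-\gamma}\,(\Gamma+I_n).$$

Part (b) needs coverage of the comparator only. Neither part contains a parameter error or a count of critical regions.

### C. Minimax rate

Fix $d,\alpha,L,\gamma$. Consider models on $G$ that satisfy Assumptions 1–4 with $L_\zeta\le1$ and $L_a^2\le\alpha$, and whose only warp is clipping to $[-1,1]$. For each model, take the minimax expected suboptimality over MDPs and data distributions with $\epsilon_{\mathcal F}=0$ and $\sup_{\pi\in\Pi}\mathcal C(\pi)\le2$. The learner knows the model and may output any policy. Let $\mathfrak R_n(G)$ be the supremum of this risk over models, and define
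$$\epsilon_n=\inf\{\epsilon>0:\ d\,\mathsf N(\epsilon/\kappa)\le n\epsilon^2\}.$$

**Theorem IV.3.** *For every rooted graph $G$ and every $n$,*
$$2^{-15}\min\{1,\epsilon_n\}\ \le\ \mathfrak R_n(G)\ \le\ \frac{C}{1-\gamma}\,\epsilon_n\sqrt{\log(2n)} .$$

**Corollary 1.** *Let $G_\infty$ be an infinite, connected, locally finite rooted graph, and let $G_T$ be its ball of radius $T$. Then $\sup_T\mathfrak R_n(G_T)\to0$ as $n\to\infty$ if and only if simple random walk on $G_\infty$ is recurrent.*

## V. Examples

### A. Energy storage and other MPC problems

On a path of length $T$,
$$\epsilon_n\asymp\min\Big\{\sqrt{\frac{dT}n},\ \sqrt{\frac dn}+\Big(\frac{d\kappa}n\Big)^{1/3}\Big\}.$$
Here the actor class has entropy $\tilde O(u^{-2})$ at radius $u$. Taking $u_0=1/n$ gives $I_n=\tilde O\big((1+LL_a/\alpha)\sqrt{d/n}\big)$.

Now fix the constants, let $\epsilon_{\mathcal F}=0$, and suppose the relative values are bounded. Theorem IV.2(b) with $\epsilon=n^{-1/3}$ gives suboptimality $\tilde O(n^{-1/3})$ under single-policy coverage, uniformly in $T$, even with a nonparametric warp. In [1] the exponent $1/3$ comes from a regularizer and carries a constant exponential in $T$. Theorem IV.3 shows that $1/3$ is the optimal horizon-free exponent.

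Curvature is essential. As $\alpha\to0$, the lower bound becomes of order $\min\{1,\sqrt{dT/n}\}$. For linear surrogate rewards, Theorem IV.2(a) still holds with $m=|V|$, since that choice does not use Assumptions 1 and 2. With affine warps it gives $\tilde O(\sqrt{dT/n})$.

### B. Supply chain networks

A line of warehouses planned over time gives a two-dimensional grid, and a planar region of warehouses gives a three-dimensional one. In a square of $\mathbb Z^2$, the resistance between nodes at distance $\ell$ is $O(\log(1+\ell))$. In a cube of $\mathbb Z^q$ with $q\ge3$, it is bounded [16, Ch. 2].

A set $U$ in Definition 1 must contain every node whose resistance to $o$ is below $1/\beta$, which bounds $\mathsf N$ from below. In two dimensions, the cutoff $\chi_v=(1-\log(1+\operatorname{dist}(o,v))/\log \ell)_+$ has energy $O(1/\log\ell)$, which bounds $\mathsf N$ from above. For fixed $d,\kappa,q$ and small $\beta$, we obtain the following.

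| Graph | $\mathsf N(\beta)$ | Order of $\epsilon_n$ |
|---|---|---|
| Path | $\min\{\lvert V\rvert,\lceil1/\beta\rceil\}$ | $\min\{\sqrt{\lvert V\rvert/n},\ n^{-1/3}\}$ |
| Square in $\mathbb Z^2$ | $\min\{\lvert V\rvert,e^{\Theta(1/\beta)}\}$ | $\min\{\sqrt{\lvert V\rvert/n},\ 1/\log n\}$ |
| Cube in $\mathbb Z^q$, $q\ge3$ | $\lvert V\rvert$ | $\min\{\sqrt{\lvert V\rvert/n},\ 1\}$ |

From dimension three onward, the optimization structure gives no worst-case advantage over counting all the parameters.

## VI. Conclusion

Effective conductance determines both the global robustness and the worst-case sample complexity of strongly convex optimization-based policies with bounded multipliers. Long horizons are statistically cheap, whereas large transient networks are not.

The results have three limits. The estimator is not claimed to be computationally efficient. The rates are not claimed to be sharp in $\gamma$ or $C^*$. Finally, the statistical lower bounds use either high-dimensional plans or forecasts, so low-dimensional models without forecasts may admit faster rates.

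## Appendix I. Proofs of the Sensitivity Results

**Proof of Proposition 1.** A minimizer $x$ exists by compactness. All node costs are continuous at $\bar x$, so the subdifferential sum rule gives multipliers with $p_{u,e}=-p_{v,e}$. Write $\|p_e\|$ for their common norm.

At node $v$, apply the subgradient inequality to the point with components $\bar x_e+r_0p_{v,e}/\|p_e\|$, using $\bar x_e$ when $p_{v,e}=0$. This gives
$$\sum_{e\ni v}\big(r_0\|p_e\|-\langle p_{v,e},x_e-\bar x_e\rangle\big)\le M .$$
Fix a node $u$, multiply by $z_v=(D/(D+r_0))^{\operatorname{dist}(u,v)}$, and sum over $v$:
$$\sum_{e=vv'}\|p_e\|\big(r_0(z_v+z_{v'})-D|z_v-z_{v'}|\big)\le M\sum_vz_v .$$
Adjacent weights satisfy $D|z_v-z_{v'}|\le r_0\min\{z_v,z_{v'}\}$. Every coefficient on the left is therefore nonnegative, and it is at least $r_0$ when $e\ni u$. This proves the bound. On $\mathbb Z^q$, the sum of the weights is at most a product of $q$ two-sided geometric series, each equal to $1+2D/r_0$. ∎

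**Lemma 1.** *Let $x,x'$ solve two instances of (1) satisfying Assumptions 1 and 2. If $\chi:V\to[0,1]$ vanishes at every node where their costs differ, then*
$$\Big(\sum_e\bar\chi_e^2\|x_e-x_e'\|^2\Big)^{1/2}\le\frac{2L}\alpha\sqrt{\mathcal E(\chi)} .$$

*Proof.* Let $\delta=x-x'$. At each node with $\chi_v>0$, strong convexity gives
$$\alpha\sum_{e\ni v}\|\delta_e\|^2\le\sum_{e\ni v}\langle p_{v,e}-p'_{v,e},\delta_e\rangle .$$
Multiply by $\chi_v^2$ and sum. Since the multipliers at the two ends of an edge are opposite,
$$\alpha\sum_{e=uv}(\chi_u^2+\chi_v^2)\|\delta_e\|^2\le2L\sum_{e=uv}|\chi_u^2-\chi_v^2|\,\|\delta_e\| .$$
Now use $\chi_u^2+\chi_v^2\ge2\bar\chi_e^2$, the identity $|\chi_u^2-\chi_v^2|=2\bar\chi_e|\nabla\chi|_e$, and Cauchy–Schwarz. ∎

**Proof of Theorem III.1.**

*Upper bounds.* Let $z,z'$ be state-action pairs that give the same costs away from the root. Number four instances as
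$$1=(z,\theta),\qquad2=(z',\theta'),\qquad3=(z,\theta'),\qquad4=(z',\theta).$$
Write $c^i,x^i,p^i,\phi^i$ for their costs, solutions, multipliers and values. Put
$$D_v=c_v^3(x^3_v)+c_v^4(x^4_v)-c_v^1(x^1_v)-c_v^2(x^2_v),$$
so that $\sum_vD_v=\phi^1+\phi^2-\phi^3-\phi^4$.

If $v\notin B$, then $c_v^3=c_v^1$ and $c_v^4=c_v^2$. Hence
$$D_v\ge X_v:=\langle p_v^1,x_v^3-x_v^1\rangle+\langle p_v^2,x_v^4-x_v^2\rangle .$$
If $v\ne o$, then $c_v^3=c_v^2$ and $c_v^4=c_v^1$. Hence
$$D_v\ge Y_v:=\langle p_v^2,x_v^3-x_v^2\rangle+\langle p_v^1,x_v^4-x_v^1\rangle .$$
Opposite multipliers cancel, so $\sum_vY_v=0$. Also $X_v-Y_v=\langle p_v^1-p_v^2,x_v^3-x_v^4\rangle$.

Let $\chi$ be the equilibrium potential of $B$, and let $\eta=3\chi^2-2\chi^3$. Then $\eta\in[0,1]$, $\eta_o=1$, and $\eta=0$ on $B$. Thus $D_v\ge\eta_vX_v+(1-\eta_v)Y_v$ at every node, and
$$\sum_vD_v\ge\sum_v\eta_v(X_v-Y_v)\ge-2L\sum_e|\nabla\eta|_e\,\|x_e^3-x_e^4\| .$$
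The derivative of $3y^2-2y^3$ is the concave function $6y(1-y)$, so Jensen's inequality gives $|\nabla\eta|_e\le6\bar\chi_e(1-\bar\chi_e)|\nabla\chi|_e$. By the triangle inequality,
$$\sum_vD_v\ge-12L\sum_e|\nabla\chi|_e\Big(\bar\chi_e\|x_e^3-x_e^1\|+(1-\bar\chi_e)\|x_e^1-x_e^4\|\Big).$$

Instances 1 and 3 differ only on $B$, and instances 1 and 4 differ only at $o$. Apply Cauchy–Schwarz, then Lemma 1 with the cutoffs $\chi$ and $1-\chi$. This yields $\sum_vD_v\ge-48\kappa\operatorname{Cap}(B)$. Exchanging $\theta$ and $\theta'$ gives
$$|\phi^1+\phi^2-\phi^3-\phi^4|\le48\kappa\operatorname{Cap}(B). \tag{6}$$
Taking $z=(s,a)$ and $z'=(s^\circ,a^\circ)$ proves (2).

For $a=\pi_\theta(s)$ and $a'=\pi_{\theta'}(s)$, Assumption 4 gives
$$\alpha\|a-a'\|^2\le\phi(s,a;\theta)-\phi(s,a';\theta)+\phi(s,a';\theta')-\phi(s,a;\theta'). \tag{7}$$
Together with (6), this proves (3).

*Sharpness.* Let $\beta=\operatorname{Cap}(B)>0$, $g=\sqrt{\beta/2}$, $A=Lg/(2\alpha)$, and $\mathcal A=[-A,A]$, with reference action $0$. Each edge carries a scalar flow $x_{vu}=-x_{uv}$. Let $\operatorname{out}_v=\sum_ux_{vu}$. Every node pays $\frac\alpha2\|x_v\|^2$. In addition:

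- A node $v\in B$ pays $\frac L2\zeta_{v,1}\operatorname{out}_v$.
- The root pays $\frac\alpha2a^2$ and requires $\operatorname{out}_o=ga$.
- Every other node requires $\operatorname{out}_v=0$.

Let $y^0$ equal $\frac L2\zeta_{v,1}$ on $B$ and be harmonic elsewhere, and put $y=y^0-(2\alpha ga/\beta)\chi$. The flow $x_{vu}=(y_u-y_v)/(2\alpha)$ is feasible. It satisfies the optimality conditions with multipliers $\alpha x_{vu}+y_v=(y_u+y_v)/2$. The maximum principle gives $|y^0|\le L/2$, and $2\alpha gA/\beta=L/2$. Hence $|y|\le L$, and Assumption 2 holds.

If $\zeta_{v,1}$ equals the same sign $\pm1$ throughout $B$, then $\sum_ex_e^2=g^2a^2/\beta=a^2/2$, and
$$\bar\phi_\theta(a)=\alpha(\pm Aa-a^2). \tag{8}$$
The two maximizers differ by $A=(L/\alpha)\sqrt{\beta/8}$. The two values at $a=A$ differ by $2\alpha A^2=\kappa\beta/4$. ∎

Since $|y|\le L$, the flow constraints can be replaced by absolute-value penalties of weight $L$ without changing the solution. The example therefore does not rely on hard constraints.

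## Appendix II. Proofs of the Statistical Results

### A. Covering and shattering

**Proof of Theorem IV.1(i).** Choose $U\ni o$ with $|U|=m$ and $\operatorname{Cap}(V\setminus U)\le\epsilon/(96\kappa)$. By (2), setting all parameters outside $U$ to zero changes $\bar\phi_\theta$ by at most $\epsilon/2$.

Round each remaining coordinate to a grid of $\lceil4L_\zeta m/\epsilon\rceil$ points, with error at most $\epsilon/(4L_\zeta m)$. By Assumption 3, this changes $\bar\phi_\theta$ by at most another $\epsilon/2$. Let $\Theta_\epsilon$ be the resulting set. The claim about actors follows because (7) implies $\alpha\|\pi_\theta(s)-\pi_{\theta'}(s)\|^2\le2\|\bar\phi_\theta-\bar\phi_{\theta'}\|_\infty$. ∎

For part (ii), we first show that a large capacity profile yields a single flow with many sources. A *route* $R$ is a simple path from a node $v(R)$ to $o$, possibly of length zero. For a probability distribution $\omega$ on routes, define the source masses, edge loads and route lengths by
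$$\nu_v=\sum_{R:\,v(R)=v}\omega_R,\qquad j_e=\sum_{R\ni e}\omega_R,\qquad\ell_R=\sum_{e\in R}j_e .$$

**Lemma 2.** *Let $m=\mathsf N(\beta)$. There is a distribution $\omega$ with $\nu_v\le8/m$ for all $v$ and $\ell_R\le16/\beta$ for all routes in its support.*

*Proof.* If $m\le8$, use the route of length zero. Otherwise put $h=\lfloor(m-2)/2\rfloor\ge m/4$. Let $\mathcal M$ be the compact convex set of distributions with $\sum_ej_e^2\le1/\beta$.

Take any $y\in[0,1]^V$ with $\sum_vy_v\le h$. The set $U=\{o\}\cup\{v:y_v\ge1/2\}$ has fewer than $m$ nodes, so $B=V\setminus U$ has capacity greater than $\beta$. The gradient of its equilibrium potential, divided by $\operatorname{Cap}(B)$, is an acyclic unit flow from $B$ to $o$ with energy $1/\operatorname{Cap}(B)$. Decomposing this flow into routes gives $\omega\in\mathcal M$ with $\sum_v\nu_vy_v\le1/2$.

By the minimax theorem, a single $\omega\in\mathcal M$ satisfies this inequality for all such $y$. Its $h$ heaviest nodes have total mass at most $1/2$, so each other node has mass at most $1/(2h)\le2/m$. Moreover, $\sum_R\omega_R\ell_R=\sum_ej_e^2\le1/\beta$, so the routes with $\ell_R>4/\beta$ have mass at most $1/4$.

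Discard these long routes and the routes that start at the $h$ heaviest nodes. At least $1/4$ of the mass remains. Renormalizing multiplies all masses, loads and lengths by at most $4$. ∎

**Proof of Theorem IV.1(ii).** Let $\beta=2048\epsilon/\kappa$ and $m=\mathsf N(\beta)$, and take $\omega$ from Lemma 2. Only routes in its support are used. For families $u=(u_R)$ of vectors in $\mathbb R^d$, let $\langle u,u'\rangle_\omega=\sum_R\omega_R\langle u_R,u'_R\rangle$. Associate to $\theta$ the family $\hat\theta_R=\zeta_{v(R)}/\sqrt d$, so that $\|\hat\theta_R\|\le1$.

*Step 1: a code.* Let $k=\max\{1,\lfloor dm/90\rfloor\}\ge dm/180$. We claim that there are sign vectors $\theta^b\in\Theta$, indexed by $b\in\{\pm1\}^k$, with
$$\|\hat\theta^b\|_\omega=1,\qquad\langle\hat\theta^b,\hat\theta^{b'}\rangle_\omega\le\tfrac12\quad(b\ne b'). \tag{9}$$
For $k=1$, take two opposite vectors. Otherwise choose the vectors independently and uniformly. Each inner product is a sum of independent signs whose squared coefficients total $\sum_v\nu_v^2/d\le8/(dm)$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-dm/64}<4^{-k}$. A union bound proves the claim.

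*Step 2: the program.* Put $\sigma=32\epsilon/L$. Edge $e$ carries one block for each route through it, written
$$x_{e,R}=\sigma\sqrt{j_e\omega_R}\;u_{e,R}\in\mathbb R^d .$$
Every node pays $\frac\alpha2\|x_v\|^2$, which gives Assumption 1. Each interior node of $R$ requires its two copies $u_{e,R}$ to be equal. Call their common value $u_R$. For a route of length zero, $u_R$ is a private variable of the root.

The node $v(R)$ also pays
$$\omega_R\Big(\frac{g_R}2\|u_R\|^2-16\epsilon\langle\hat\theta_R,u_R\rangle\Big),\qquad g_R=16\epsilon-2\alpha\sigma^2\ell_R .$$
Here $g_R\ge0$, because $\ell_R\le16/\beta$.

The states are $i\in\{0,1,\dots,k\}$, and the reference pair for state $i$ is $(i,0)$. The root chooses a private probability distribution $\lambda$ on pairs $(\varsigma,b')\in\{\pm1\}\times\{\pm1\}^k$, subject to
$$\mathbb E_\lambda\varsigma=a/A,\qquad u=\tfrac12\mathbb E_\lambda\hat\theta^{b'} .$$
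It pays $\frac\alpha2a^2-\epsilon\,\mathbb E_\lambda[\varsigma b'_i]$, with the convention $b'_0=0$. The edge quadratics sum to $\alpha\sigma^2\sum_R\omega_R\ell_R\|u_R\|^2$, so the total cost is
$$16\epsilon\Big(\tfrac12\|u\|_\omega^2-\langle\hat\theta,u\rangle_\omega\Big)+\frac\alpha2a^2-\epsilon\,\mathbb E_\lambda[\varsigma b'_i]. \tag{10}$$

*Step 3: the assumptions.* Fix any $(i,a,\theta)$ and a minimizer, which exists by compactness. Feasibility gives $\|u_R\|\le1/2$. List the edges of $R$ as $e_1,e_2,\dots$ starting from $v(R)$. In the $u$-coordinates, assign to the upstream end of $e_l$ the multiplier
$$q_l=\omega_R\Big[\Big(g_R+2\alpha\sigma^2\sum_{l'<l}j_{e_{l'}}+\alpha\sigma^2j_{e_l}\Big)u_R-16\epsilon\,\hat\theta_R\Big],$$
and assign $-q_l$ to the downstream end. These are subgradients at all three kinds of node:

- At $v(R)$, the vector $q_1$ is the gradient of the cost in that block.
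- At an interior node, the equality constraint only requires the two multipliers to sum to $\omega_R\alpha\sigma^2(j_{e_l}+j_{e_{l+1}})u_R$. This is exactly $q_{l+1}-q_l$.
- At the root, the last multipliers $q_l$ of the routes form the gradient in $u$ of the total non-root cost. By optimality, their negatives form a subgradient of the root cost.

The coefficient of $u_R$ inside the brackets lies in $[0,16\epsilon]$, so $\|q_l\|\le32\epsilon\,\omega_R$. Returning to the $x$-coordinates,
$$\|p_{v,e}\|^2\le\sum_{R\ni e}\frac{(32\epsilon\,\omega_R)^2}{\sigma^2j_e\omega_R}=L^2 .$$
This is Assumption 2. Assumption 3 with $L_\zeta=8\epsilon$ follows from (10).

The function $\phi+\frac\alpha2a^2$ is concave in $a$, by partial minimization of a jointly convex problem. It is also $(\epsilon/A)$-Lipschitz: one can change $a/A$ by $h$ by flipping $\varsigma$ on mass $|h|/2$, which leaves $u$ unchanged. Since $\epsilon/A=\alpha A$, Assumption 4 holds with $L_a=2\alpha A$. The same estimate gives $|\bar\phi_\theta|\le3\epsilon/2$.

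*Step 4: decoding.* Let $\theta=\theta^b$, and let $z$ be the $\lambda$-probability that $b'\ne b$. By convexity and (9), the first term of (10) exceeds its value at $u=\hat\theta^b/2$ by at least
$$8\epsilon\,\langle\hat\theta^b,\tfrac12\hat\theta^b-u\rangle_\omega\ge2\epsilon z .$$
The last term of (10) is at least $-\epsilon b_ia/A-2\epsilon z$. Hence $z=0$ is optimal for every $a$, which gives (4). At state $0$, the constraint on $u$ does not depend on $a$, so $\bar\phi_\theta(0,a)=-\frac\alpha2a^2$ for every $\theta$. ∎

### B. Offline RL

**Proof of Theorem IV.2.** The set $\mathcal F_\epsilon$ is a $2\epsilon$-cover of $\mathcal F$, and $\log|\mathcal F_\epsilon|\le H(\epsilon)+H_\Psi(\epsilon)$.

*Step 1: concentration.* Condition on the sampled pairs $(s,a)$. The variables
$$\xi^{f,\pi}=(\mathcal T^\pi f)(s,a)-r-\gamma f(s',\pi(s'))$$
are independent across samples, are centered, and lie in intervals of length $4$. Put $\tau_0=C\Gamma$ in case (a) and $\tau_0=C(\Gamma+I_n)$ in case (b). We claim that with probability at least $1-\delta/2$,
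$$|\mathbb E_{\mathcal D}[w\,\xi^{f,\pi}]|\le\tau_0\|w\|_{\mathcal D}\qquad(w\in\mathcal W,\ f\in\mathcal F_\epsilon,\ \pi\in\Pi_0). \tag{11}$$

In case (a), Hoeffding's inequality bounds each failure probability by $2e^{-n\tau_0^2/8}$, and a union bound proves (11).

In case (b), fix $f$ and $w$ with $\|w\|_{\mathcal D}>0$. Index the process $\mathbb E_{\mathcal D}[w\xi^{f,\pi}]/\|w\|_{\mathcal D}$ by the functions $f(\cdot,\pi(\cdot))$. If two such functions are at supremum distance $u$, the increment is sub-Gaussian with parameter $u/\sqrt n$ and has absolute value at most $2u$. By Theorem IV.1(i), the index class has log-covering number at most $H(\alpha u^2/(2L_a^2))$ at radius $u$.

Dudley's entropy bound [19, Thm. 5.22] then bounds the expected supremum of the absolute value of the process by $C(I_n+n^{-1/2})$. By the bounded differences inequality, the supremum exceeds its mean by more than $y$ with probability at most $e^{-ny^2/8}$. A union bound over $f$ and $w$ proves (11).

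Next, since $0\le w^2\le4$, the multiplicative Chernoff bound gives, with probability at least $1-\delta/2$,
$$\|w\|_\mu^2\le2\|w\|_{\mathcal D}^2+\frac{32\log(2|\mathcal W|/\delta)}n\qquad(w\in\mathcal W). \tag{12}$$
Assume (11) and (12). Choose the constant in $\tau$ so that $\tau\ge\tau_0+6\epsilon$.

*Step 2: pessimism.* For $\pi\in\Pi_0$, some $f\in\mathcal F_\epsilon$ is within $3\epsilon$ of $Q^\pi$. Then $\|f-\mathcal T^\pi f\|_\infty\le6\epsilon$, so $f$ passes (5) by (11). Hence $\underline J(\pi)\le J(\pi)+3\epsilon$.

*Step 3: accepted critics.* Let $f$ be accepted for $\pi$, and put $h=f-\mathcal T^\pi f$. By Assumption 5, some $w\in\mathcal W$ has $\|w-h\|_\infty\le3\epsilon$. By (5) and (11),
$$\|w\|_{\mathcal D}^2\le\mathbb E_{\mathcal D}[wh]+3\epsilon\|w\|_{\mathcal D}\le(\tau+\tau_0+3\epsilon)\|w\|_{\mathcal D}.$$
Thus $\|w\|_{\mathcal D}\le2\tau$, and (12) gives $\|h\|_\mu\le C\tau$. Telescoping along trajectories of $\pi$ gives
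$$\mathbb E_{s\sim\rho}f(s,\pi(s))-J(\pi)=\frac{\mathbb E_{d^\pi}h}{1-\gamma}\ge-\frac{C\sqrt{\mathcal C(\pi)}\,\tau}{1-\gamma}.$$
Combining this with Step 2, every $\pi\in\Pi_0$ satisfies
$$J(\hat\pi)\ge\underline J(\pi)-4\epsilon\ge J(\pi)-4\epsilon-\frac{C\sqrt{\mathcal C(\pi)}\,\tau}{1-\gamma}. \tag{13}$$
This proves (b).

For (a), take $\psi\circ\bar\phi_\theta\in\mathcal F_\epsilon$ within $3\epsilon$ of $Q^*$. Since $\psi$ is nondecreasing, $\pi_\theta$ maximizes this critic at every state. It therefore maximizes $Q^*$ to within $6\epsilon$, so $J(\pi_\theta)\ge J^*-6\epsilon/(1-\gamma)$. Apply (13) to $\pi_\theta$. ∎

**Proof of Theorem IV.3.**

*Upper bound.* All Q-functions involved are bounded by $1$, so we may assume $\epsilon_n\le1$. Take $\epsilon=192\epsilon_n$. Then $m=\mathsf N(2\epsilon_n/\kappa)\le4n\epsilon_n^2/d$, which gives $H(\epsilon)\le4n\epsilon_n^2\log(1+n)$. Apply Theorem IV.2(a) with $\delta=1/(2n)$, noting that $\epsilon_n\ge n^{-1/2}$.

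*Lower bound.* Use the program of Theorem IV.1(ii) with $\epsilon=\min\{1,\epsilon_n\}/4096$. Its constants satisfy $L_\zeta\le1$ and $L_a^2\le\alpha$, and clipping is inactive. Since $2048\epsilon<\epsilon_n$,
$$k\ge\frac d{180}\,\mathsf N\Big(\frac{2048\epsilon}\kappa\Big)\ge\frac{n(2048\epsilon)^2}{180}\ge10n\epsilon^2 .$$

For each $b$, define an MDP as follows. The initial state is uniform on $[k]$, and every transition leads to state $0$. Rewards take the values $\pm1$ with mean $\bar\phi_{\theta^b}(i,a)$. The data distribution is uniform on $[k]\times\{\pm A\}$.

Every actor plays $0$ at state $0$, and every critic vanishes at $(0,0)$. Hence $Q^*=Q^\pi=\mathcal T^\pi f=\bar\phi_{\theta^b}$, and $\epsilon_{\mathcal F}=0$.

To check coverage, let $h=f-\mathcal T^\pi f$. It vanishes at state $0$. At a state $i\in[k]$, it is concave in $a$ by Step 3 of the construction and (4), and $h(i,0)=0$. Therefore $|h(i,a)|\le\max\{|h(i,A)|,|h(i,-A)|\}$. This gives $\mathcal C(\pi)\le2$ for every $\pi\in\Pi$.

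Flipping $b_i$ changes the mean reward only at state $i$, by $2\epsilon$ at the sampled actions. For sign variables with means $y$ and $y'$, the Kullback–Leibler divergence is at most $(y-y')^2/(1-y'^2)$. The divergence between the two datasets is thus at most $5n\epsilon^2/k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw $b$ uniformly. For each $i$, any learner plays an action with $b_ia\le0$ at state $i$ with probability at least $1/4$. By (4), such an action loses $\frac\alpha2(a-b_iA)^2\ge\epsilon/2$. No action has positive mean reward at state $0$. The expected suboptimality is therefore at least $\epsilon/8=2^{-15}\min\{1,\epsilon_n\}$. ∎

*Remark.* On the graphs of Section V, scalar edge variables suffice if the state contains a forecast. Let a state $(v,l)$ name a node with $\operatorname{Cap}(\{v\})\ge\beta$ and a coordinate $l\in[d]$. Use the flow problem from Theorem III.1 with $B=\{v\}$, price $\zeta_{v,l}$ and $g=\sqrt{\beta/2}$. Add a nonnegative quadratic at the root so that (8) holds with $\zeta_{v,l}$ in place of the sign. Each state then reads its own parameter, and the testing argument above gives the same orders as in the table. On a path, this model is a single battery whose forecast says when it can trade.

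**Proof of Corollary 1.** Let $\beta_j$ be the capacity of the sphere of radius $j$. It is the same in every $G_T$ with $T\ge j$, and it equals the capacity of the set of all nodes at distance at least $j$. The sequence $\beta_j$ decreases to a limit $\beta_\infty$, which is zero exactly when $G_\infty$ is recurrent [16, Ch. 2].

If $\beta_\infty=0$, then for each $\beta>0$ the profile $\mathsf N(\beta)$ is bounded by the size of a fixed ball, uniformly in $T$. Thus $H(\epsilon)$ is bounded uniformly in $T$ for each $\epsilon$. Theorem IV.2(a) gives $\limsup_n\sup_T\mathfrak R_n(G_T)\le C\epsilon/(1-\gamma)$ for every $\epsilon>0$.

If $\beta_\infty>0$ and $\beta<\beta_\infty$, then any set $U$ in Definition 1 must meet all $T$ spheres, so $\mathsf N(\beta)\ge T$. Hence $\epsilon_n\ge\min\{\kappa\beta_\infty,\sqrt{dT/n}\}$. Theorem IV.3 gives $\sup_T\mathfrak R_n(G_T)\ge2^{-15}\min\{1,\kappa\beta_\infty\}$ for every $n$. ∎
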